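\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}

\begin{center}
{\large\bf ZERO-SUM STOCHASTIC DIFFERENTIAL GAMES WITH DECISION LAGS:\\[2pt]
THE VALUE AND ITS LIMITS AS THE LAGS VANISH}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract.}
We consider a finite horizon zero-sum stochastic differential game in which Player $k$, after changing his action, must wait a time $\delta_k$ before changing it again. Changes cost nothing, the action sets are compact, and the data are bounded and Lipschitz. The diffusion may be controlled and degenerate, and Isaacs' condition is not assumed. The game has a value in pure strategies for each pair of lags. Along a sequence of lags tending to zero, the values converge for every such game if and only if $1/\delta_1-1/\delta_2$ has a limit $\kappa\in[-\infty,+\infty]$. The limit is continuous and monotone in $\kappa$, and it joins the upper and lower values of Fleming and Souganidis. In particular, any fixed relative advantage in speed yields the full informational advantage. For finite $\kappa$ the limit can still depend on the times elapsed since the last changes. For finite action sets we characterize it as the unique viscosity solution of a coupled system.\par}

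\section{Introduction}

Throughout, $W(\cdot)$ is a $d$-dimensional Brownian motion on a complete probability space, and $\mathbb F=\{\mathcal F_s\}$ is its augmented filtration. Two players steer the equation
\begin{equation}\label{state}
X(s)=x+\int_t^s b_{i(\tau)j(\tau)}(\tau,X(\tau))\,d\tau+\int_t^s\sigma_{i(\tau)j(\tau)}(\tau,X(\tau))\,dW(\tau),\qquad s\in[t,T],
\end{equation}
in $\R^n$. The action $i(\cdot)\in A_1$ of Player 1 and the action $j(\cdot)\in A_2$ of Player 2 are piecewise constant. A player changes his action by an impulse, which we call a \emph{move}, at a stopping time of his choice. Moves cost nothing, but consecutive moves of Player $k$ must be separated by at least his \emph{decision lag} $\delta_k\in(0,1]$. Each player sees the noise and the moves of the other. One may think of two traders who can revise their positions only at a limited rate.

Whether a player can move depends on when he last did so. Following Li and Yong \cite{LY}, we record this in the state. Let
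\[
r_k=\min\Big\{1,\ \frac{\text{time elapsed since the last move of Player }k}{\delta_k}\Big\}.
\]
Player $k$ is \emph{free} when $r_k=1$, and the time at which he becomes free is his \emph{release}. We call $z=(i,j,r_1,r_2)\in Z=A_1\times A_2\times[0,1]^2$ the \emph{position}. Player 1 minimizes, and Player 2 maximizes,
\begin{equation}\label{payoff}
J=\E\Big\{\int_t^T g_{i(s)j(s)}(s,X(s))\,ds+h(X(T))\Big\}.
\end{equation}

\medskip\noindent{\bf Problem (G).} Decide whether this game has a value $V^\delta(t,x,z)$, and find what becomes of it as $\delta=(\delta_1,\delta_2)\to0$.

\medskip
For one controller, impulse problems with lags have been studied in \cite{BP,PS,LY,HH}, among others. Li and Yong \cite{LY} obtain an equation with a derivative in the elapsed time, coupled to an obstacle problem. They end by discussing a vanishing lag, and conclude that the elapsed time drops out and the classical problem returns. For costless moves the same conclusion follows, with a rate, from \cite{Kr,JPR}.

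With two players it is not clear which classical problem should return. Put
\[
H_{ij}(t,x,p,M)=\langle b_{ij}(t,x),p\rangle+\tfrac12\operatorname{tr}\big[\sigma_{ij}(t,x)^\top M\sigma_{ij}(t,x)\big]+g_{ij}(t,x).
\]
The game without lags has a lower value $V^-$ and an upper value $V^+$. By Fleming and Souganidis \cite{FS}, these are the viscosity solutions of
\begin{equation}\label{isaacs}
V^-_t+\max_j\min_iH_{ij}(t,x,V^-_x,V^-_{xx})=0,\qquad V^+_t+\min_i\max_jH_{ij}(t,x,V^+_x,V^+_{xx})=0,
\end{equation}
with terminal value $h$. In $V^-$ Player 1 may react to the current action of Player 2, and in $V^+$ the roles are reversed. The two agree under Isaacs' condition, but not in general.

There are several known ways to obtain a value without that condition. One may randomize the actions \cite{BLQ,Si}, or prescribe which player has priority at each step \cite{KS,HS}. One may also charge for moves, under structural conditions on the costs \cite{Y90,Y94,TH,Co}. Closest to the present paper are the works of Danskin \cite{Da} and of Elliott, Friedman and Kalton \cite{EFK} on deterministic games. There the players alternate on a prescribed schedule, and the limit depends on the offset between their time grids. Problem (G) has no schedule. A player may hold back his move in order to answer the other, so the order of play is itself an outcome of the game.

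We solve Problem (G) for compact action sets and bounded Lipschitz data. The value always exists. Its limit is decided by the difference of the two decision frequencies,
\begin{equation}\label{kappa}
\kappa(\delta)=\frac1{\delta_1}-\frac1{\delta_2}.
\end{equation}
If $\delta\to0$ and $\kappa(\delta)\to\kappa\in[-\infty,+\infty]$, then $V^\delta$ converges to a function $V_\kappa$. If $\kappa(\delta)$ has no limit, convergence already fails for matching pennies. As $\kappa$ increases from $-\infty$ to $+\infty$, $V_\kappa$ decreases continuously from $V^+$ to $V^-$. Thus $\delta_2=1.001\,\delta_1$, or even $\delta_2=\delta_1+\delta_1^{3/2}$, gives Player 1 the lower value. For finite $\kappa$ the elapsed times need not drop out. When the action sets are finite, $V_\kappa$ is then determined by a family of double obstacle problems, coupled to an equation with a derivative in $r_1-r_2$. So a system of the kind found in \cite{LY} for a positive lag appears here in the limit itself.

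The hard case is that of finite $\kappa$. The position is a fast variable, but the fast game is not ergodic, so the singular perturbation theory of \cite{AB} does not apply. The limit system has no switching costs to separate its components, and the usual comparison proof would assign unrelated Hessians to components that touch each other. We return instead to Jensen's argument \cite{Je,CIL}. It provides a set of contact points of positive measure, and at almost all of them, components with the same value have the same first and second derivatives.

Section 2 constructs the value and gives estimates that are uniform in the lags. Section 3 derives the conditions satisfied by every limit. Section 4 contains the main theorem and an example, and Section 5 concludes. Uniqueness for the limit system is proved in the appendix.

\section{The Value Function and Its Properties}

We use the following assumptions.

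\medskip\noindent{\bf (H1)} The sets $A_1,A_2$ are compact metric spaces. The maps $b_{ij},\sigma_{ij},g_{ij}$ on $[0,T]\times\R^n$, and $h$ on $\R^n$, are bounded by $L$ and Lipschitz with constant $L$. The first three are continuous in $(i,j)$, uniformly in $(t,x)$.

\medskip\noindent{\bf (H2)} The sets $A_1,A_2$ are finite.

\medskip
A set $\{i\}\times A_2$ is called a \emph{row}, and a set $A_1\times\{j\}$ a \emph{column}. Exchanging the players and changing the sign of $J$ gives a game of the same kind. We refer to this as \emph{symmetry}.

\begin{definition}
A \emph{play} from $(t,x,z)$ is a sequence of moves at stopping times $t\le\tau_1\le\tau_2\le\dots\le T$, where $\tau_l=T$ means that the move is not made. The identity of the mover and his new action are $\mathcal F_{\tau_l}$-measurable. Player $k$ can move only when $r_k=1$, and the move resets $r_k$ to $0$. The new action may equal the old one. Moves made at the same instant are ordered, so a free player can answer at once.

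A \emph{strategy} proposes the player's next move as a function of the moves made so far. A proposal consists of a stopping time, not earlier than the last move or the player's release, and an action measurable at that time. The earlier of the two proposals is carried out, ties being settled by a fixed priority. Then both players propose anew.
\end{definition}

The number of moves is bounded, so each pair of strategies determines a play and a solution of \eqref{state}. The game has a \emph{value} if $\inf\sup J=\sup\inf J$ over strategies. A play that is stopped at an instant when moves occur may be stopped before, between or after them. Define
\[
N_1F(t,x,z)=\min_{i'}F(t,x,i',j,0,r_2),\qquad N_2F(t,x,z)=\max_{j'}F(t,x,i,j',r_1,0).
\]

\begin{theorem}\label{value}
Let {\rm(H1)--(H2)} hold. There is a continuous function $V^\delta$, equal to $h$ at time $T$, such that
\begin{equation}\label{obst}
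V^\delta\le N_1V^\delta\ \text{ if }r_1=1,\qquad V^\delta\ge N_2V^\delta\ \text{ if }r_2=1,
\end{equation}
and with the following property. Say that Player $k$ \emph{plays optimally} if he always proposes the first time at which $r_k=1$ and $V^\delta=N_kV^\delta$, with an action attaining $N_kV^\delta$. In any play in which Player 1 plays optimally,
\begin{equation}\label{dpp}
V^\delta(t,x,z)\ge\E\Big\{V^\delta(\tau,X(\tau),z(\tau))+\int_t^\tau g_{i(s)j(s)}(s,X(s))\,ds\Big\}
\end{equation}
for every stopping time $\tau\in[t,T]$. The reverse inequality holds if Player 2 plays optimally. Hence these two strategies form a saddle point, and $V^\delta$ is the value under either priority.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\delta$. Let $Y(s)=(s,X(s),z(s))$ be the Markov process obtained when nobody moves. We use the following result on stopping games \cite{EP,Pe}. Let $K_2\le K_1$ be bounded, continuous, and equal to $h$ at time $T$. Suppose that Player $k$ may stop the game, with payoff $K_k(Y)+\int g$. Then there is a value $F$, with $K_2\le F\le K_1$. Moreover, $F(Y)+\int g$ is a supermartingale until $Y$ hits $\{F=K_1\}$, and a submartingale until $Y$ hits $\{F=K_2\}$.

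Let $\mathcal C$ be the class of bounded functions that equal $h$ at time $T$ and, for each $(i,j)$, are Lipschitz for the distance $|t-t'|^{1/2}+|x-x'|+|r-r'|^{1/2}$. If $K_1,K_2\in\mathcal C$, then $F\in\mathcal C$. To see this, drive two copies of $Y$ by the same Brownian increments, freeze each at time $T$, and use the same stopping times for both.

We construct $F_{a_1,a_2}\in\mathcal C$, the value when Player $k$ has $a_k$ moves left, by induction on $a_1+a_2$. If $a_1\ge1$, put
\[
G_1=N_1F_{a_1-1,a_2},\qquad w_1=\min\{(1-r_1)\delta_1,\ T-t\}.
\]
If $a_1=0$, put $G_1=h$ and $w_1=T-t$. Define $G_2,w_2$ in the same way. The induction includes the assertion that $F_{a_1,a_2}\le G_1$ where $w_1=0$, and $F_{a_1,a_2}\ge G_2$ where $w_2=0$. For $a_1,a_2\ge1$ and $r=(1,1)$, the induction hypothesis gives
\[
G_1\ge\min_{i'}\max_{j'}F_{a_1-1,a_2-1}(t,x,i',j',0,0)\ge\max_{j'}\min_{i'}F_{a_1-1,a_2-1}(t,x,i',j',0,0)\ge G_2 .
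\]
In all cases $|G_k-h|\le C\sqrt{T-t}$. Since $G_1,G_2\in\mathcal C$, these two facts yield
\[
G_2-C\sqrt{w_2}\le G_1+C\sqrt{w_1}\qquad\text{everywhere}.
\]
For $\Lambda\ge C$, let $F$ be the value of the stopping game with $K_1=G_1+\Lambda\sqrt{w_1}$ and $K_2=G_2-\Lambda\sqrt{w_2}$. Player 1 can stop after a time $w_1$, and $K_2\le G_1+C\sqrt{w_1}$ in the meantime. Therefore $F\le G_1+C'\sqrt{w_1}$, where $C'$ does not depend on $\Lambda$. Likewise $F\ge G_2-C'\sqrt{w_2}$. Take $\Lambda>C'$ and set $F_{a_1,a_2}=F$. Then $\{F=K_k\}=\{w_k=0,\ F=G_k\}$, which completes the induction.

Suppose that Player 1 moves on reaching $\{w_1=0,\ F=G_1\}$, to a minimizing action. Between moves, $F_{a_1,a_2}(Y)+\int g$ is a supermartingale. His own moves leave it unchanged, and those of Player 2 cannot increase it. The symmetric statement holds for Player 2. So $F_{a_1,a_2}$ is the value of the game with $a_k$ moves allowed. Once $a_k>T/\delta_k+1$ for both $k$, these allowances are no restriction, and $F_{a_1,a_2}$ no longer depends on them. Call this function $V^\delta$. Starting from allowances so large that they stay in this range throughout the play, we obtain \eqref{obst} and \eqref{dpp}.
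\end{proof}

\begin{theorem}\label{estimates}
Let {\rm(H1)--(H2)} hold. Then $V^\delta$ is nonincreasing in $r_1$ and nondecreasing in $r_2$. There is a constant $C$, depending only on $L$, $T$ and the dimensions, such that $|V^\delta|\le C$ and
\begin{gather}
|V^\delta(t,x,i,j,r)-V^\delta(t',x',i,j,r')|\le C\big(|t-t'|^{1/2}+|x-x'|+|r-r'|^{1/2}\big),\label{holder}\\
0\le V^{(\delta_1',\delta_2)}-V^{(\delta_1,\delta_2)}\le C\Big(\frac1{\delta_1}-\frac1{\delta_1'}\Big)^{1/2},\qquad\delta_1\le\delta_1'.\label{lagest}
\end{gather}
\end{theorem}

\begin{proof}
Boundedness is clear, and so is $|V^\delta-h|\le C\sqrt{T-t}$. Consider two games with the same $i,j,r_2,\delta_2$, and with remaining data $(t,x,r_1,\delta_1)$ and $(t',x',r_1',\delta_1')$. Count time in each from its start, and drive both by the same Brownian increments.

Let Player 1 play optimally in the first game, and Player 2 in the second. Copy each move of Player 2 into the first game at once. Copy the $l$-th move of Player 1 into the second game with the delay
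\[
d_l=\big[(1-r_1')\delta_1'-(1-r_1)\delta_1\big]^++(l-1)(\delta_1'-\delta_1)^+ .
\]
All the copies are legal, and the two plays are defined by induction on the moves. Their actions differ during a total time of at most $D=\sum_{l\le T/\delta_1+1}d_l$. Stop both plays when the shorter one ends. Theorem \ref{value} and the standard $L^2$ estimate for \eqref{state} give
\[
V^{(\delta_1',\delta_2)}(t',x',i,j,r_1',r_2)-V^{(\delta_1,\delta_2)}(t,x,i,j,r_1,r_2)\le C\big(|t-t'|^{1/2}+|x-x'|+D^{1/2}\big).
\]
The cases with $D=0$ give monotonicity in $r_1$ and in $\delta_1$. If $\delta_1'=\delta_1$, then $D\le(T+1)|r_1-r_1'|$. If $r_1'=r_1$ and $0\le1/\delta_1-1/\delta_1'\le1$, then $\delta_1'\le2\delta_1$ and $D\le C(1/\delta_1-1/\delta_1')$. For larger differences \eqref{lagest} follows from boundedness. The assertions about $r_2$ follow by symmetry.
\end{proof}

\begin{proposition}\label{compact}
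Let {\rm(H1)} hold. Then the game has a value. It is the limit, uniformly in $(\delta,t,x,z)$, of the values obtained by rounding all actions to finite $\eps$-nets of $A_1$ and $A_2$ and letting $\eps\to0$.
\end{proposition}

\begin{proof}
Fix Borel rounding maps. Rounding the actions of a play changes $J$ by at most a number $\omega(\eps)\to0$ that does not depend on the play. Each player can round the moves of the other and play optimally in the resulting finite game. So both $\inf\sup J$ and $\sup\inf J$ lie within $\omega(\eps)$ of the value of that game.
\end{proof}

\section{Vanishing Lags and the Limit System}

In this section (H1)--(H2) hold. We fix a sequence $\delta\to0$ along which $\kappa(\delta)\to\kappa\in[-\infty,+\infty]$ and $V^\delta\to V$ locally uniformly. By Theorem \ref{estimates}, every sequence $\delta\to0$ has such a subsequence. The symbol $o(1)$ refers to this sequence.

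A \emph{test function} is a smooth function $\varphi(t,x)$ that is bounded together with its derivatives. Given $\varphi$ and $(t_0,x_0)\in[0,T)\times\R^n$, we write
\begin{equation}\label{m}
c=\varphi(t_0,x_0),\qquad m_{ij}=\varphi_t(t_0,x_0)+H_{ij}\big(t_0,x_0,\varphi_x(t_0,x_0),\varphi_{xx}(t_0,x_0)\big).
\end{equation}

\begin{lemma}\label{test}
Let $\gamma>0$ and let $O$ be a bounded neighborhood of $(t_0,x_0)$. Suppose that for each small $\Delta>0$, and all $\delta$ far enough along the sequence, there are an initial position $z$, a strategy of Player 1 from $(t_0,x_0,z)$, and a rule for stopping at a time $\tau\le t_0+3\Delta$, such that
\begin{equation}\label{gain}
V(\tau,X(\tau),z(\tau))-\varphi(\tau,X(\tau))+\int_{t_0}^\tau m_{i(s)j(s)}\,ds\le-\gamma\Delta\qquad\text{on }\{(\tau,X(\tau))\in O\},
\end{equation}
whatever Player 2 does. Then $V(t_0,x_0,z)<c$ if first $\Delta$ and then $\delta$ are small enough.
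\end{lemma}

\begin{proof}
Let Player 2 play optimally. The probability of leaving $O$ by time $t_0+3\Delta$ is at most $C\Delta^2$. Theorem \ref{value} and It\^o's formula for $\varphi$ give $V(t_0,x_0,z)-c\le-\gamma\Delta+C\Delta^{3/2}+o(1)$.
\end{proof}

We call $E\subset Z$ an \emph{exit set} if $\sup_EV(t_0,x_0,\cdot)<c$. For a fixed exit set, \eqref{gain} holds automatically when $z(\tau)\in E$, provided that $O$ and $\Delta$ are small.

\begin{theorem}\label{fast}
One always has $V^-\le V\le V^+$. If $\kappa=+\infty$, then $V=V^-$. If $\kappa=-\infty$, then $V=V^+$.
\end{theorem}

\begin{proof}
Let $\varphi$ touch $\min_zV$ from below at $(t_0,x_0)$. If $\min_im_{ij}>0$ for some $j$, Player 2 can move to $j$ at his first release and stay there until $t_0+\Delta$. The symmetric form of Lemma \ref{test} then gives $V(t_0,x_0,z)>c$ for all $z$, which is false. So $\min_zV$ is a supersolution of the first equation in \eqref{isaacs}. The comparison principle for that equation \cite{FS,CIL} gives $V\ge V^-$. By symmetry, $V\le V^+$.

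Now let $\kappa=+\infty$, and let $\varphi$ touch $\max_zV$ from above. Suppose that for each $j$ there is an action $\iota(j)$ with $m_{\iota(j)j}<0$. Let Player 1 move to $\iota(j)$ whenever he is free and $i\ne\iota(j)$. Assume that he moves at each of his first $K+1$ releases. Player 2 has moved between any two of these moves, so $(K-1)\delta_2\le K\delta_1$. This says that
\[
K\delta_1\le1/\kappa(\delta).
\]
Hence at some time not later than $t_0+2\delta_1+1/\kappa(\delta)$, Player 1 is free and $i=\iota(j)$. From then on he moves only in immediate answer to Player 2, and he is free again before Player 2 is. So $i(s)=\iota(j(s))$ outside a time interval of length $o(1)$. Lemma \ref{test}, with $\tau=t_0+\Delta$, gives $V(t_0,x_0,z)<c$ for all $z$, which is false. Thus $\max_zV$ is a subsolution, and $V\le V^-$. The case $\kappa=-\infty$ is symmetric.
\end{proof}

For the rest of this section $\kappa$ is finite, so that $\delta_1/\delta_2\to1$. We call $\chi=r_1-r_2\in[-1,1]$ the \emph{lead} of Player 1.

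Let $S=(S_{ij})$ be a family of functions on $[0,T]\times\R^n$, and let $R$ be a function on $[0,T]\times\R^n\times\R$. The pair $(S,R)$ is \emph{admissible} if these functions are bounded, uniformly continuous, Lipschitz in $x$ and equal to $h$ at time $T$, if $R(t,x,\theta)$ is nonincreasing in $\theta$, and if
\begin{equation}\label{ends}
R(\cdot,\cdot,\theta)=\max_jS_{ij}\ \text{ for all $i$ and }\theta\le0,\qquad
R(\cdot,\cdot,\theta)=\min_iS_{ij}\ \text{ for all $j$ and }\theta\ge1 .
\end{equation}

\begin{proposition}\label{structure}
There is an admissible pair $(S,R)$ such that
\begin{equation}\label{form}
V(t,x,z)=\begin{cases}\min\{S_{ij}(t,x),\,R(t,x,\chi)\},&\chi\ge0,\\
\max\{S_{ij}(t,x),\,R(t,x,1+\chi)\},&\chi\le0.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Fix $(t,x)$ with $t<T$. If $r_1,r_2<1$, nobody can move before the first release, and until then the lead changes by $o(1)$. By Theorem \ref{value} and continuity, $V$ depends on $r$ only through $\chi$. Write it as $V_{ij}(\chi)$. This function is nonincreasing. For $\theta\in[0,1]$ put
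\[
S_{ij}=V_{ij}(0),\qquad\alpha_j=\min_iV_{ij}(\theta-1),\qquad\beta_i=\max_jV_{ij}(\theta).
\]
Start from $r=(1,1-\theta)$. Monotonicity and \eqref{obst} give $V_{ij}(\theta)\le\min\{S_{ij},\alpha_j\}$. Conversely, let Player 1 play optimally. Stop just after his move or at the release of Player 2, whichever comes first. In the first case the lead is at most $\theta-1$, and $V$ is at least $\alpha_j+o(1)$ in the mean. In the second case both players are free and the pair is still $(i,j)$. So \eqref{dpp} gives equality. With the symmetric argument we obtain
\begin{equation}\label{ab}
V_{ij}(\theta)=\min\{S_{ij},\alpha_j\},\qquad V_{ij}(\theta-1)=\max\{S_{ij},\beta_i\}.
\end{equation}
Suppose that $\alpha_j>\beta_i$ for some $i,j$. Since $\alpha_j\le\max\{S_{ij},\beta_i\}$, we get $S_{ij}\ge\alpha_j$. But then $\beta_i\ge\min\{S_{ij},\alpha_j\}=\alpha_j$, a contradiction. Thus $\max\alpha\le\min\beta$. On the other hand, \eqref{ab} gives $\alpha_j\ge\min\beta$ and $\beta_i\le\max\alpha$. So all the $\alpha_j$ and $\beta_i$ equal one number $R(\theta)$, and \eqref{form} follows. Finally, $R(0)=\beta_i=\max_jS_{ij}$ for each $i$, and $R(1)=\alpha_j=\min_iS_{ij}$ for each $j$. Extend $R$ by these values outside $[0,1]$. Its regularity, and that of $S$, follow from Theorem \ref{estimates}.
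\end{proof}

Here $S_{ij}$ is the value when both players are free. The function $R(\cdot,\cdot,\theta)$ is the value of an unbroken exchange of moves, in which Player 2 answers after a fraction $\theta$ of a lag and Player 1 after the remaining fraction. In such an exchange Player 1 does not want to move to a pair with $S_{ij}>R$, since Player 2 could then simply stop answering. Player 2 faces the opposite restriction. Either player may also answer late, at the expense of his lead.

This suggests the following \emph{exchange game}. Its data are a real matrix $m$, an interval $\Theta=[\theta_-,\theta_+]\subset[0,1]$, and a set $P\subset A_1\times A_2$. The set $P$ must be \emph{proper}, meaning that it meets every column and contains no row. For $(i,j)\notin P$ and $\theta\in\Theta$, let $v_0=0$ and
\begin{equation}\label{exchange}
v_{K+1}(i,j,\theta)=\min_{\substack{\theta'\in[\theta_-,\theta]\\ i':\,(i',j)\in P}}\ \max_{\substack{\theta''\in[\theta',\theta_+]\\ j':\,(i',j')\notin P}}
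\big\{(1-\theta')m_{ij}+\theta''m_{i'j}+v_K(i',j',\theta'')\big\}.
\end{equation}
The sequence $\min v_K$ is superadditive and $\max v_K$ is subadditive. As for other monotone maps that commute with constants \cite{GG}, we may therefore define
\[
\lambda^-(m,P,\Theta)=\lim_K\frac{\min v_K}K=\sup_K\frac{\min v_K}K,\qquad
\lambda^+(m,P,\Theta)=\lim_K\frac{\max v_K}K .
\]

\begin{lemma}\label{lambda}
One has $\lambda^-\le\lambda^+$. Raising every entry of $m$ by at least $\gamma\ge0$ raises $\lambda^\pm$ by at least $\gamma$. Moving the endpoints of $\Theta$ by at most $\eps$ changes $\lambda^\pm$ by at most $2\eps\max|m_{ij}|$. The numbers $\lambda^\pm$ are unchanged if Player 2 begins.
\end{lemma}

\begin{proof}
The first assertion is clear. The second holds because the weights $1-\theta'$ and $\theta''$ are nonnegative and have sum at least $1$. For the third, write $\theta=\theta_-+\xi(\theta_+-\theta_-)$ with $\xi\in[0,1]$. The choice sets then do not depend on $\Theta$, and only the weights change. For the last, the smallest and largest $K$-round values of the two games bound each other up to the payoff of a bounded number of rounds.
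\end{proof}

Formally, the limit system consists of \eqref{ends} and
\begin{equation}\label{system}
\left\{\begin{aligned}
&\max\Big\{\min\big\{(S_{ij})_t+H_{ij}[S_{ij}],\ R(t,x,0)-S_{ij}\big\},\ R(t,x,1)-S_{ij}\Big\}=0,\\
&R_t+\kappa R_\theta+\lambda^\pm\big((H_{ij}[R]),\ \{(i,j):S_{ij}<R\},\ \{\theta\}\big)=0\qquad\text{where }R_\theta<0,
\end{aligned}\right.
\end{equation}
where $H_{ij}[F]=H_{ij}(t,x,F_x,F_{xx})$. The precise definition must also cover points where several unknowns coincide, and intervals on which $R$ is constant in $\theta$.

\begin{definition}\label{visc}
An admissible pair $(S,R)$ is a \emph{viscosity subsolution} of the limit system if (a) and (b) below hold for every $(t_0,x_0)\in[0,T)\times\R^n$ and every test function $\varphi$. It is a \emph{viscosity supersolution} if (a$'$) and (b$'$) hold, and a \emph{viscosity solution} if all four do. We use the notation \eqref{m}, and ``nearby'' means in a neighborhood of $(t_0,x_0)$ in $[0,T]\times\R^n$.

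\smallskip\noindent(a) Let $P$ consist of the pairs with $S_{ij}(t_0,x_0)<c$, together with the pairs for which $S_{ij}\le\varphi$ nearby and $m_{ij}<0$. If $P$ contains a row, then $S_{ij}(t_0,x_0)<c$ for all pairs. If $P$ meets every column, and $R(\cdot,\cdot,1+\kappa\eps)\le\varphi$ nearby for some $\eps>0$, then $S_{ij}(t_0,x_0)<c$ for all $(i,j)\in P$.

\smallskip\noindent(b) Let $\Theta=[\theta_-,\theta_+]\subset[0,1)$. Suppose that $R(t_0,x_0,\cdot)$ equals $c$ on $\Theta$ and is less than $c$ to its right, and that $R(t,x,\theta_-+\kappa(t-t_0))\le\varphi(t,x)$ nearby. Then $\lambda^-(m,P,\Theta)\ge0$ for every proper $P$ on which $S_{ij}(t_0,x_0)<c$.

\smallskip\noindent(a$'$) Let $Q$ consist of the pairs with $S_{ij}(t_0,x_0)>c$, together with the pairs for which $S_{ij}\ge\varphi$ nearby and $m_{ij}>0$. If $Q$ contains a column, then $S_{ij}(t_0,x_0)>c$ for all pairs. If $Q$ meets every row, and $R(\cdot,\cdot,\kappa\eps)\ge\varphi$ nearby for some $\eps>0$, then $S_{ij}(t_0,x_0)>c$ for all $(i,j)\in Q$.

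\smallskip\noindent(b$'$) Let $\Theta=[\theta_-,\theta_+]\subset(0,1]$. Suppose that $R(t_0,x_0,\cdot)$ equals $c$ on $\Theta$ and exceeds $c$ to its left, and that $R(t,x,\theta_++\kappa(t-t_0))\ge\varphi(t,x)$ nearby. Then $\lambda^+(m,P,\Theta)\le0$ for every proper $P$ outside which $S_{ij}(t_0,x_0)>c$.
\end{definition}

\begin{theorem}\label{limitsol}
The pair $(S,R)$ of Proposition \ref{structure} is a viscosity solution of the limit system.
\end{theorem}

\begin{proof}
Symmetry replaces $(S,R(\theta),\kappa)$ by $(-S^\top,-R(1-\theta),-\kappa)$. By the last assertion of Lemma \ref{lambda}, it turns (a), (b) into (a$'$), (b$'$). So it suffices to prove (a) and (b) for every real $\kappa$.

\smallskip\emph{Proof of} (a). For a small fixed $\eta>0$, the set $E=\{z:S_{ij}(t_0,x_0)<c,\ \chi\ge-\eta\}$ is an exit set. We start with both players free and stop on entering $E$, if this happens before the times indicated below.

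If $P$ contains a row, Player 1 moves to that row and stays there. After time $t_0+\delta_1$ the lead is nonnegative. From then on, outside $E$, the current pair satisfies $m_{ij}<0$, and $V\le S_{ij}\le\varphi$ in $O$. Stopping at $t_0+\Delta$ gives \eqref{gain}, and Lemma \ref{test} applies.

Next suppose that $P$ meets every column, and start from a pair in $P$. Whenever Player 1 is free and the pair is outside $P$, he moves back into $P$. By induction, he can answer the $l$-th move of Player 2 within a time $(l-1)(\delta_1-\delta_2)^+$. Up to time $t_0+2\Delta$ this delay is at most $(2\kappa^-\Delta+o(1))\delta_1$, where $\kappa^-=\max\{-\kappa,0\}$. Hence the total time spent outside $P$ is at most $C\Delta^2+o(1)$, and
\[
\chi\ge-2\kappa^-\Delta-o(1)\ge-\eta
\]
throughout. Stop at the first time after $t_0+\Delta$ at which the pair is in $P$. If $E$ has not been entered, then $m_{ij}<0$ at all the pairs of $P$ that were visited. At the end, for $2\Delta\le\eps$, formula \eqref{form} gives
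\[
V\le\max\{S_{ij},R(\cdot,\cdot,1+\kappa\eps)\}+o(1)\le\varphi+o(1)\qquad\text{in }O.
\]
So \eqref{gain} holds again.

\smallskip\emph{Proof of} (b). Suppose that $\lambda^-<0$. Fix a small $\eta>0$ with $\theta_++\eta<1$. By \eqref{form},
\[
E=\{\chi\ge\theta_++\eta\}\cup\{\chi\ge0,\ (i,j)\in P\}
\]
is an exit set. Let $K=\lfloor\Delta/\delta_2\rfloor$, and choose $(i_0,j_0,\theta_0)$ at which $v_K\le K\lambda^-$. Player 1 will follow an optimal Borel strategy in the $K$-round exchange game from this state. Denote the successive states by $(i_l,j_l,\theta_l)$ and his choices by $(\theta_l',i_{l+1})$. For $l=K$ he makes any legal choice.

The actual play starts from $z=(i_1,j_0,0,1-\theta_0')$. By \eqref{form}, $V(t_0,x_0,z)=c$. Put
\[
\tau_0=t_0-(1-\theta_0')\delta_2,\qquad\rho_0=t_0,\qquad\omega_0=0,\qquad e=1-\delta_1/\delta_2=\kappa(\delta)\delta_1 .
\]
When Player 2 makes his $l$-th move, at time $\tau_l$ and to the action $j_l$, put
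\[
y_l=\frac{\tau_l-\tau_{l-1}}{\delta_2}-1\ge0,\qquad\omega_l=e\,\frac{\tau_l-\tau_0}{\delta_2},\qquad
\theta_l=\min\{\theta_+,\ \theta_{l-1}'+(1-e)y_l\}.
\]
Player 1 enters $(\theta_l,j_l)$ as the opponent's choice in the exchange game, and moves to $i_{l+1}$ at the time
\[
\rho_l=\tau_l+(1-\theta_l'-\omega_l)\delta_2 .
\]
We stop on entering $E$, or else just after the move at $\rho_K$.

Up to time $t_0+3\Delta$ we have $\omega_l=\kappa(\tau_l-t_0)+o(1)$. Since $\theta_+<1$, it follows that $\rho_l>\tau_l$. The moves of Player 1 respect his lag, because $\theta_l'\le\theta_l$ gives
\[
\rho_l-\rho_{l-1}=\big[(1-e)(1+y_l)+\theta_{l-1}'-\theta_l'\big]\delta_2\ge(1-e)\delta_2=\delta_1 .
\]
The play enters $E$ in each of the following cases:
\begin{itemize}
\item Player 2 has not answered by the release of Player 1, or he moves into $P$. Then the pair is in $P$ and $\chi\ge0$.
\item Player 2 moves when $r_1\ge\theta_++\eta$. This includes a second move in a row, since then $r_1\ge1-o(1)$.
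\end{itemize}
Otherwise the moves alternate, the entries $(\theta_l,j_l)$ are legal, and
\[
\tau_l-\rho_{l-1}=(\theta_{l-1}'+y_l+\omega_{l-1})\delta_2<(\theta_++\eta)\delta_1 .
\]
In particular $y_l\le1$, so the play is stopped by time $t_0+3\Delta$.

Suppose that $E$ is not entered. Measured in units of $\delta_2$, the times spent at the pairs $(i_l,j_l)$ and $(i_{l+1},j_l)$ differ from the weights $1-\theta_l'$ and $\theta_{l+1}$ in \eqref{exchange} by at most $\eta+C\Delta+o(1)$. The first and last half rounds contribute $o(1)$. Therefore
\[
\int_{t_0}^{\rho_K}m_{i(s)j(s)}\,ds\le(\lambda^-+C\eta+C\Delta)\Delta+o(1),
\]
where $C$ does not depend on $\eta$ or $\Delta$. At the end the pair is in $P$, and $\theta_K'+\omega_K\ge\theta_-+\kappa(\rho_K-t_0)-o(1)$. Hence
\[
V=\max\{S_{i_{K+1}j_K},\ R(\cdot,\cdot,\theta_K'+\omega_K)\}\le\varphi+o(1)\qquad\text{in }O .
\]
If $\eta$ was chosen with $C\eta<-\lambda^-/2$, then \eqref{gain} holds. Lemma \ref{test} gives $V(t_0,x_0,z)<c$, a contradiction.
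\end{proof}

\section{Characterization of the Limits}

The following comparison theorem is proved in the appendix.

\begin{theorem}\label{comparison}
Let {\rm(H1)--(H2)} hold and let $\kappa\in\R$. If $(S,R)$ is a viscosity subsolution and $(\hat S,\hat R)$ is a viscosity supersolution of the limit system, then $S\le\hat S$ and $R\le\hat R$.
\end{theorem}

We can now give the answer to Problem (G).

\begin{theorem}\label{main}
Let {\rm(H1)} hold. There are functions $V_\kappa$ on $[0,T]\times\R^n\times Z$, for $\kappa\in[-\infty,+\infty]$, with the following properties.
\begin{enumerate}
\item[\rm(i)] If $\delta\to0$ and $1/\delta_1-1/\delta_2\to\kappa$, then $V^\delta\to V_\kappa$ locally uniformly.
\item[\rm(ii)] One has $V_{+\infty}=V^-$ and $V_{-\infty}=V^+$. The map $\kappa\mapsto V_\kappa$ is nonincreasing, and is continuous on $[-\infty,+\infty]$ for locally uniform convergence. For finite $\kappa,\kappa'$, one has $|V_\kappa-V_{\kappa'}|\le C|\kappa-\kappa'|^{1/2}$.
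\item[\rm(iii)] If {\rm(H2)} holds and $\kappa$ is finite, then the limit system has a unique viscosity solution $(S,R)$, and $V_\kappa$ is given by \eqref{form}.
\end{enumerate}
Conversely, if $\delta\to0$ along a sequence on which $1/\delta_1-1/\delta_2$ has no limit in $[-\infty,+\infty]$, then the values of the game in Example \ref{pennies} do not converge.
\end{theorem}

\begin{proof}
Assume first (H2). The family $V^\delta$ is relatively compact by Theorem \ref{estimates}. For infinite $\kappa$, Theorem \ref{fast} identifies every subsequential limit. For finite $\kappa$, Proposition \ref{structure} and Theorems \ref{limitsol} and \ref{comparison} do so. This proves (i), (iii) and the endpoint values in (ii). Monotonicity and the H\"older bound follow from \eqref{lagest} and Theorem \ref{fast}.

Let $\kappa_l\to+\infty$. Choose lags $\delta^l\to0$ with $\kappa(\delta^l)=\kappa_l$ and $|V^{\delta^l}-V_{\kappa_l}|\le1/l$ for $|x|\le l$. Then (i) gives $V_{\kappa_l}\to V^-$. The other endpoint is symmetric.

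Under (H1) alone, (i) and (ii) pass to the limit from finite nets by Proposition \ref{compact}. The lower and upper values for the nets tend to $V^-$ and $V^+$, because the Hamiltonians in \eqref{isaacs} converge locally uniformly.

In the example below, the functions $V_\kappa$ are all different. The converse statement therefore follows from (i), applied to two subsequences.
\end{proof}

In particular, the limit is independent of the way in which the lags vanish if and only if $V^-=V^+$. Also, every number between $V^-(t,x)$ and $V^+(t,x)$ is the limit of $V^\delta(t,x,z)$ along some sequence of lags.

\begin{example}\label{pennies}
Let $A_1=A_2=\{0,1\}$ and $b=\sigma=h=0$. Let $g_{ij}=1$ for $i\ne j$, and $g_{ii}=0$. Then $V^-=0$ and $V^+=T-t$. Start with both players free. We claim that, for finite $\kappa$,
\begin{equation}\label{ex}
V_\kappa=\int_0^{T-t}(1-\kappa^+s)^+\,ds\quad\text{if }i\ne j,\qquad
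V_\kappa=\int_0^{T-t}\min\{1,\kappa^-s\}\,ds\quad\text{if }i=j .
\end{equation}
By symmetry it is enough to take $\kappa\ge0$, and we may take $\kappa(\delta)=\kappa$. If $i=j$, Player 1 can answer every move at once, so the value is $0$.

Let $i\ne j$, and let Player 1 restore the match whenever he can. He moves at $t,t+\delta_1,\dots$, until he finds the actions matched at a release. After that he pays nothing. Until then, a move of Player 2 that follows his move at $t+l\delta_1$ comes no earlier than $t+l\delta_2$. So he pays at most $\sum_{l\le(T-t)/\delta_1}\delta_1(1-\kappa l\delta_2)^+$.

Now let Player 2 break the match whenever he can. He answers the $(l+1)$-th move of Player 1 within a time $l\kappa\delta_1\delta_2$, as long as this is less than $\delta_1$. For $s<\min\{T-t,1/\kappa\}$, he therefore collects at least $s-\kappa s^2/2-o(1)$ on $[t,t+s]$. The two bounds prove \eqref{ex}.

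The sum of the two expressions in \eqref{ex} decreases strictly from $2(T-t)$ to $0$ as $\kappa$ increases. So $V_\kappa$ determines $\kappa$. For equal lags the limit is $0$ or $T-t$, according to the initial actions, whereas the value in mixed strategies is $(T-t)/2$.
\end{example}

\section{Conclusion}

Decision lags give a stochastic differential game a value in pure strategies, without Isaacs' condition. As the lags vanish, the limit depends on them through the single number $1/\delta_1-1/\delta_2$. If this number tends to $\pm\infty$, the faster player obtains the whole informational advantage. If it has a finite limit, the initial actions and the elapsed times can influence the value over the entire horizon. Our results concern costless moves, and the limit system has been formulated only for finite action sets. We have not treated impulse costs or rates of convergence.

\section*{Appendix}
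\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem \ref{comparison}. Three classical facts are used.

First, a semiconvex function has a second order Taylor expansion almost everywhere \cite[Theorem A.2]{CIL}.

Second, suppose that a semiconvex function has a strict local maximum, and let $\mu>0$. Consider the points within $\mu$ of that maximum which become local maxima after a linear function of slope at most $\mu$ is added. These points form a set of positive measure \cite[Lemma A.3]{CIL}.

Third, two semiconvex functions have the same second order Taylor polynomial at almost every point where they are equal. Indeed, if a function has such an expansion at a density point of its zero set, then the polynomial vanishes.

\begin{proof}[Proof of Theorem \ref{comparison}]
By symmetry we may assume that $\kappa\ge0$. Suppose that the conclusion fails. We shall choose small positive numbers $\gamma,\zeta,\alpha,\eps,\beta,\mu$, in this order. Constants $C$ do not depend on them.

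\smallskip\emph{Step 1. Reduction to finitely many components.} Put $U_{ij}=S_{ij}$ and $\hat U_{ij}=\hat S_{ij}$. For integers $l$ put
\[
U_l(t,x)=R(t,x,l\eps+\kappa t),\qquad\hat U_l(t,x)=\hat R(t,x,(l+3)\eps+\kappa t).
\]
We keep only $|l|\le\bar l$, where $\bar l$ is so large that the last arguments are negative for $l=-\bar l$ and exceed $1$ for $l=\bar l$. The index $\nu$ runs over all pairs $(i,j)$ and all these integers.

For $\bx=(t,x)$ let $q(\bx)=t^2/(2\beta)+|x|^2/(2\alpha)$. For $\bx$ and $\by=(s,y)$ in $\R^{1+n}$ define
\[
U^\sharp_\nu(\bx)=\sup_{\bx'}\big[U_\nu(\bx')-q(\bx-\bx')\big],\qquad
U^\flat_\nu(\by)=\inf_{\by'}\big[\hat U_\nu(\by')+q(\by-\by')\big],
\]
where $\bx',\by'$ range over $[0,T]\times\R^n$. Let
\[
\Psi(\bx,\by)=\max_\nu\big[U^\sharp_\nu(\bx)-U^\flat_\nu(\by)\big]-q(\bx-\by)-2\gamma(T-t)-\zeta|x|^2 .
\]
The functions $U^\sharp_\nu$, $-U^\flat_\nu$ and $\Psi$ are semiconvex, and $\Psi$ attains its maximum. Since the conclusion fails and $R,\hat R$ are monotone in $\theta$, there is a number $d_0>0$ such that $\max\Psi\ge2d_0$ for all small $\gamma,\zeta$ and all $\alpha,\eps,\beta$.

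Make a maximum of $\Psi$ strict by subtracting the fourth power of the distance to it. The three facts above then provide a point $(\bx,\by)$ with the following properties.
\begin{itemize}
\item One has $\Psi(\bx,\by)\ge d_0$. The point is a local maximum of $\Psi$ plus a smooth function whose first two derivatives there are at most $\mu$.
\item All the $U^\sharp_\nu$ have second order expansions at $\bx$, and those with equal values have equal expansions. The same holds for the $U^\flat_\nu$ at $\by$.
\end{itemize}
Fix an index $\nu_0$ attaining the maximum in $\Psi(\bx,\by)$. If some pair $(i,j)$ attains it, we take $\nu_0$ to be a pair.

\smallskip\emph{Step 2. Test functions.} Let $\bx^*=(t^*,x^*)$ and $\by^*=(s^*,y^*)$ attain $U^\sharp_{\nu_0}(\bx)$ and $U^\flat_{\nu_0}(\by)$. These points are determined by the gradients at $\bx$ and $\by$. Let $\pi,\hat\pi$ be the two Taylor polynomials. Choose test functions which, near $\bx^*$ and $\by^*$, are given by
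\[
\begin{aligned}
\varphi(\bx')&=\pi(\bx'-\bx^*+\bx)+q(\bx-\bx^*)+\mu|\bx'-\bx^*|^2,\\
\hat\varphi(\by')&=\hat\pi(\by'-\by^*+\by)-q(\by-\by^*)-\mu|\by'-\by^*|^2 .
\end{aligned}
\]
Define $c,m$ and $\hat c,\hat m$ by \eqref{m} at these points.

Call $\nu$ \emph{low} if $U^\sharp_\nu(\bx)<U^\sharp_{\nu_0}(\bx)$, and \emph{high} if $U^\flat_\nu(\by)>U^\flat_{\nu_0}(\by)$. If $\nu$ is neither, call it \emph{tied}. By the maximality of $\nu_0$, a tied index gives equality in both comparisons. It therefore has the same Taylor polynomials, and the same points $\bx^*,\by^*$, as $\nu_0$. For every $\nu$ we have
\[
U_\nu(\bx')\le U^\sharp_\nu(\bx'-\bx^*+\bx)+q(\bx-\bx^*),
\]
and the corresponding lower bound for $\hat U_\nu$. Consequently,
\begin{equation}\label{types}
\begin{aligned}
\nu\text{ low}&\ \Longrightarrow\ U_\nu(\bx^*)<c,\\
\nu\text{ high}&\ \Longrightarrow\ \hat U_\nu(\by^*)>\hat c,\\
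\nu\text{ tied}&\ \Longrightarrow\ \varphi\text{ touches $U_\nu$ from above at $\bx^*$, and $\hat\varphi$ touches $\hat U_\nu$ from below at $\by^*$}.
\end{aligned}
\end{equation}

Boundedness and $\Psi\ge d_0$ give $\zeta|x|^2\le C$ and $|t-t^*|+|t-s|+|s-s^*|\le C\sqrt\beta$. The Lipschitz bound in $x$ and the first order conditions give $|x-x^*|+|x-y|+|y-y^*|\le C\alpha$. We take $\beta\le\alpha^2$, and so small that
\begin{equation}\label{times}
\kappa|t^*-s^*|<\eps .
\end{equation}
All components equal $h$ at time $T$, and $S,R,\hat S,\hat R$ are uniformly continuous. So $\Psi\ge d_0$ forces $t^*,s^*<T$ when $\alpha$ is small.

Up to errors of size $C\mu$, the first and second order conditions read
\[
\varphi_t-\hat\varphi_s=-2\gamma,\qquad\varphi_x-\hat\varphi_y=2\zeta x,\qquad
\begin{pmatrix}\varphi_{xx}&0\\0&-\hat\varphi_{yy}\end{pmatrix}\le\frac1\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+2\zeta I .
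\]
The spatial gradients are bounded, and $|\bx^*-\by^*|\le C\alpha$. Hence (H1) gives
\begin{equation}\label{gap}
m_{ij}-\hat m_{ij}\le-2\gamma+C(\alpha+\sqrt\zeta+\mu)\le-\gamma\qquad\text{for all }(i,j).
\end{equation}
Semiconvexity gives $\varphi_{xx}\ge-I/\alpha$. Together with the matrix inequality, this yields
\begin{equation}\label{osc}
\max m_{ij}-\min m_{ij}\le C/\alpha .
\end{equation}

\smallskip\emph{Step 3. The case in which $\nu_0$ is a pair.} Let $P$ be the set in (a) for $S,\varphi,\bx^*$, and let $Q$ be the set in (a$'$) for $\hat S,\hat\varphi,\by^*$. By \eqref{gap}, every pair has $m_{ij}<0$ or $\hat m_{ij}>0$. So \eqref{types} gives $P\cup Q=A_1\times A_2$.

We check the hypotheses on $R$ and $\hat R$ in (a) and (a$'$). Since $\kappa\ge0$, we have $R(\cdot,\cdot,1+\kappa\eps)\le S_{\nu_0}\le\varphi$ near $\bx^*$. Next choose $l$ with $l\eps+\kappa t^*\in(-\eps,0]$. By \eqref{ends}, $U_l(\bx^*)\ge S_{\nu_0}(\bx^*)=c$. Thus $l$ is high or tied, and $\hat U_l\ge\hat\varphi$ near $\by^*$. By \eqref{times}, $(l+3)\eps+\kappa s^*>\eps$. Hence $\hat R(\cdot,\cdot,\theta)\ge\hat\varphi$ near $\by^*$ for all $\theta\le\eps$, as required.

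Recall that $S_{\nu_0}(\bx^*)=c$ and $\hat S_{\nu_0}(\by^*)=\hat c$. If $\nu_0\in P$, then (a) shows that $P$ misses some column. This column lies in $Q$, which contradicts (a$'$). If $\nu_0\in Q$, then (a$'$) shows that $Q$ misses some row. This row lies in $P$, which contradicts (a).

\smallskip\emph{Step 4. The case in which no pair attains the maximum.} Now $\nu_0$ is an integer, and no pair is tied. By \eqref{ends},
\[
U^\sharp_{-\bar l}=\max_{ij}U^\sharp_{ij},\quad U^\flat_{-\bar l}\ge\max_{ij}U^\flat_{ij},\qquad
U^\sharp_{\bar l}\le\min_{ij}U^\sharp_{ij},\quad U^\flat_{\bar l}=\min_{ij}U^\flat_{ij}.
\]
If one of $\pm\bar l$ attained the maximum, so would a pair. Thus $\pm\bar l$ are not tied. Both $U^\sharp_l$ and $U^\flat_l$ are nonincreasing in $l$. Hence the tied integers form an interval $l_1\le l\le l_2$, the index $l_2+1$ is low, and $l_1-1$ is high.

Define $\Theta=[\theta_-,\theta_+]$ and $\hat\Theta=[\hat\theta_-,\hat\theta_+]$ by
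\[
\begin{aligned}
\theta_-&=(l_1\eps+\kappa t^*)^+,&\qquad\theta_+&=\max\{\theta:R(\bx^*,\theta)=c\},\\
\hat\theta_-&=\min\{\theta:\hat R(\by^*,\theta)=\hat c\},&\hat\theta_+&=\min\{1,\ (l_2+3)\eps+\kappa s^*\}.
\end{aligned}
\]
By \eqref{types}, and because $R,\hat R$ are constant on each side of $[0,1]$, we have $\Theta\subset[0,1)$ and $\hat\Theta\subset(0,1]$. Also,
\[
l_2\eps\le\theta_+-\kappa t^*\le(l_2+1)\eps,\qquad(l_1+2)\eps\le\hat\theta_--\kappa s^*\le(l_1+3)\eps .
\]
By \eqref{times}, corresponding endpoints of $\Theta$ and $\hat\Theta$ differ by at most $4\eps$. Monotonicity in $\theta$ gives, near $\bx^*$ and $\by^*$ respectively,
\[
R(t',x',\theta_-+\kappa(t'-t^*))\le U_{l_1}\le\varphi,\qquad
\hat R(s',y',\hat\theta_++\kappa(s'-s^*))\ge\hat U_{l_2}\ge\hat\varphi .
\]

Let $P=\{(i,j):S_{ij}(\bx^*)<c\}$. Since $R(\bx^*,1)<c\le R(\bx^*,0)$, condition \eqref{ends} shows that $P$ is proper. A pair outside $P$ is neither low nor tied, so it is high, and $\hat S_{ij}(\by^*)>\hat c$. Conditions (b) and (b$'$) therefore apply with the same set $P$:
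\[
\lambda^-(m,P,\Theta)\ge0,\qquad\lambda^+(\hat m,P,\hat\Theta)\le0 .
\]
The first inequality implies that some $m_{ij}$ is nonnegative. The second implies that some $\hat m_{ij}$, and hence some $m_{ij}$, is nonpositive. By \eqref{osc}, $\max|m_{ij}|\le C/\alpha$. Lemma \ref{lambda} and \eqref{gap} now give
\[
0\ge\lambda^+(\hat m,P,\hat\Theta)\ge\lambda^+(m,P,\hat\Theta)+\gamma\ge\lambda^-(m,P,\Theta)+\gamma-\frac{C\eps}\alpha\ge\gamma-\frac{C\eps}\alpha .
\]
This is a contradiction, since $\eps$ can be taken smaller than $\alpha\gamma/C$.
\end{proof}

\end{document}
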